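# Exact Sampling from Mixtures of Poles at Unknown Locations

Claude

*Autonomous unpublished manuscript*

Generators for unbounded densities ask the user for the location of the pole. We present an algorithm that does not need it. The algorithm sees an unnormalized density on $[0,1]$, finite at both ends, only through its values. It is exact whenever the mean of the density over every interval is at most a known constant $K$ times the larger of the two endpoint values. Under further conditions on the boundary values and on the widths of the level sets, it uses $O(K^2\log K)$ evaluations on average. All conditions hold for arbitrary mixtures of the inverse $T_c$-concave pole regions of inverse transformed density rejection, with a common $c>-1$ and with poles anywhere in $[1/4,3/4]$. The poles may be dense. On the class defined by the conditions, no set-up can construct an integrable hat function, and even approximate sampling needs $\Omega(K^2/\log^2K)$ evaluations. The method extends to Riesz potentials restricted to a cube. Exact real arithmetic is assumed.

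Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: black-box algorithm, unbounded densities, inverse local concavity, Bernoulli factory, slice sampling, lower bounds

## 1. INTRODUCTION

An automatic generator receives a program that evaluates a density, a promise about its shape, and a few numbers that describe it [Hörmann et al. 2004]. The less the user has to know, the more useful the generator is. For many bounded densities the position of the mode is not a serious requirement, because a search finds it accurately enough. A pole is different: a hat function whose pole is misplaced by any amount is invalid.

Inverse transformed density rejection (ITDR), due to Hörmann et al. [2007], handles a monotone density with one pole at a given point. It exchanges the two axes, bounds the inverse density, and generates the height of a random point before its position. Now the inverse density measures the width of a horizontal slice, and this width does not change when the pole is moved. Moreover, the concavity condition that ITDR uses near the pole is linear in the density, so it survives mixing. These two facts suggest a question. *Can we sample exactly from a mixture of such poles if we are told neither where they are nor how many there are?* A test case is

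$$f(x)=\sum_{i\ge1}2^{-i}|x-\theta_i|^{-1/2},$$

given as a black box, where the hidden sequence $(\theta_i)$ is dense in $[1/4,3/4]$.

In this paper we show that the answer is yes. We define classes $\mathcal F(K,D)$ of unnormalized densities on $[0,1]$, in which $K$ limits the mass between two evaluation points and $D$ limits the mass in narrow spikes. Mixtures of ITDR pole regions with parameter $c$ and poles in $[1/4,3/4]$ belong to these classes with $K$ and $D$ of order $1/(1+c)$. No set-up can find a hat for all members of such a class. Nevertheless, given $K$, a new algorithm samples exactly from every member of $\mathcal F(K,K)$ with $O(K^2\log K)$ expected evaluations. The exponent 2 is optimal for this class, even if a total variation error of $1/12$ is allowed.

Other generators for unbounded densities, such as those of Evans and Swartz [1998] and Jalalvand and Charsooghi [2018], also start from the position of the pole. Adaptive methods like OS\* and A\* sampling need bounds on the density ratio over subsets [Maddison 2016]. Perfect slice samplers [Mira et al. 2001] draw from entire slices, and the general construction of Kendall [2004] needs couplings of transition laws. A black box supplies neither. Regenerative samplers based on Bernoulli factories have infinite expected running time in the versions of Asmussen et al. [1992] and Flegal and Herbei [2012]. Lee et al. [2014] obtain finite expected time for uniformly ergodic chains with a known minorization. We know of no earlier exact generator with finite expected cost for the mixtures considered here.

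Our ingredients are known. They are the shrinkage procedure of Neal [2003], the classical devices of splitting [Kahn and Harris 1951] and Russian roulette, and the Bernoulli factory of Huber [2017]. Recursive exact samplers whose cost is controlled by their expected branching also occur in Huber [2017], Anand and Jerrum [2022] and Cohen and Roghani [2026]. What we add is that the points rejected during shrinkage certify the bound that a factory needs. This lets us nest factories over infinitely many heights at finite expected cost.

Section 2 introduces the conditions, shows that hat functions fail, and states the result we need on Bernoulli factories. Section 3 develops the algorithm and proves the upper and lower bounds. Section 4 treats several dimensions, tails and practical limitations.

## 2. INVERSE CONCAVITY AND MIXTURES

Let $f\colon[0,1]\to[0,\infty]$ be a Borel function with unknown area $A=\int f\in(0,\infty)$ and with

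$$m=\max(f(0),f(1))<\infty .$$

We want a variate with density $f/A$. Algorithms use exact real arithmetic and independent uniform random numbers. Their cost is the number of evaluations of $f$. We write $|E|$ for Lebesgue measure and $S_y=\{x: f(x)>y\}$ for the *slice* at height $y$. Throughout, $K\ge2$.

CONDITION 1. *For all $0\le a<b\le1$,*

$$\int_a^b f(x)\,dx\le K\,(b-a)\max(f(a),f(b)).$$

This is a relative of the one-sided $A_1$ conditions of harmonic analysis [Sawyer 1986]. It implies $A\le Km$, and it is all we need for correctness.

To bound the cost we use a local version of the inverse density. Let $\ell(x,y)$ be the supremum of the lengths of the open intervals $J$ with $x\in J\subset S_y$, or 0 if there are none. For a continuous, strictly decreasing density, $\ell(x,y)=f^{-1}(y)$ whenever $x>0$ and $f(1)\le y<f(x)$.

CONDITION 2. *If $(X,Y)$ is uniformly distributed below the graph of $f$, then*

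$$P(\ell(X,Y)<t)\le4\,t^{1/D}\qquad\text{for all }t>0 .$$

Let $\mathcal F(K,D)$ be the class of all $f$ that satisfy both conditions and $m\le4A$. It grows with $K$ and with $D$.

Call a nonincreasing function $g\colon(0,1]\to(0,\infty)$ a *$K$-pole* if

$$\int_0^t g(x)\,dx\le K\,t\,g(t)\qquad\text{for }0<t\le1. \tag{1}$$

For example, the Gamma density with shape parameter $\alpha<1$ is an $(e/\alpha)$-pole. ITDR describes a pole by its inverse local concavity $\mathrm{ilc}_g(x)=1+x\,g''(x)/g'(x)$, and its basic pole region ends at the first zero of $x\,g'(x)+g(x)$. The next lemma covers this region after rescaling.

LEMMA 1. *Let $g$ be positive and twice differentiable on $(0,1]$, with $g'<0$, $\mathrm{ilc}_g\ge c>-1$ and $x\,g'(x)+g(x)\ge0$. Then (1) holds with the constant $1+1/(1+c)$.*

PROOF. The logarithmic derivative of $x^{1-c}|g'(x)|$ is $(\mathrm{ilc}_g(x)-c)/x\ge0$. Hence

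$$\int_0^t(g(x)-g(t))\,dx=\int_0^t x|g'(x)|\,dx\le t^{1-c}|g'(t)|\int_0^tx^c\,dx=\frac{t^2|g'(t)|}{1+c}\le\frac{t\,g(t)}{1+c}.\qquad\square$$

Extend each $K$-pole by zero to $(-\infty,0]$. A *mixture of $K$-poles* is a function on $[0,1]$, with finite positive area, of the form

$$f(x)=\int\varphi_\omega(x)\,\mu(d\omega),\qquad \varphi_\omega(x)=g_\omega\big(\sigma_\omega(x-\theta_\omega)\big). \tag{2}$$

Here $\mu$ is a σ-finite measure, each $g_\omega$ is a $K$-pole, $\sigma_\omega=\pm1$, $\theta_\omega\in[1/4,3/4]$, and $\varphi_\omega(x)$ is jointly measurable. The components may have different shapes and orders. The test case of Section 1 is a mixture of 2-poles, apart from its values at the poles.

THEOREM 2. *Every mixture of $K$-poles belongs to $\mathcal F(2K,K)$.*

PROOF. Consider one component $\varphi$. By symmetry let $\sigma=1$. Put $L=1-\theta\ge1/4$ and $G(t)=\int_0^tg$, so that $\varphi$ has area $G(L)$.

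If $b\le\theta$, then $\int_a^b\varphi=0$. If $a\le\theta<b$, then (1) gives $\int_a^b\varphi\le K(b-a)\varphi(b)$. If $\theta<a$, then $\int_a^b\varphi\le(b-a)\varphi(a)$. In every case

$$\int_a^b\varphi\le K(b-a)\big(\varphi(a)+\varphi(b)\big).$$

Also $\varphi(0)=0$ and $\varphi(1)\le G(L)/L\le4G(L)$. Integration with respect to $\mu$ gives Condition 1 with constant $2K$, and $m\le4A$.

Condition 2 is trivial for $t>1/4$, so let $t\le1/4$. By (1), $G'(x)/G(x)\ge1/(Kx)$ almost everywhere. Therefore $G(t)\le(4t)^{1/K}G(L)$. Let $\underline\varphi(x)$ be the infimum of $\varphi$ on $[x-t/2,x+t/2]$, where $\varphi=0$ outside $[0,1]$. Then $\int\underline\varphi=G(L)-G(t)$.

Put $\underline f=\int\underline\varphi_\omega\,d\mu$. If $0<y<\underline f(x)$, then $\ell(x,y)\ge t$. Thus the points below the graph with $\ell<t$ have area at most $\int(f-\underline f)\le(4t)^{1/K}A\le4t^{1/K}A$. □

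### 2.1 Hat Functions and Unknown Poles

The usual division into a set-up and a fast rejection loop is not available for these classes.

THEOREM 3. *Let $K,D\ge2$.*

(a) *There is no randomized set-up that, for every $f\in\mathcal F(K,D)$, almost surely stops after finitely many evaluations and returns an integrable $h$ with $h\ge f$ almost everywhere.*

(b) *An algorithm that returns $n$ independent exact variates for every $f\in\mathcal F(K,D)$ uses on average at least $(K-1)n$ evaluations when $f\equiv1$.*

PROOF. (a) For rational $0\le\theta<\theta+\delta\le1$, let $f_{\theta,\delta}(x)=\sqrt{\delta/(x-\theta)}$ on $(\theta,\theta+\delta)$ and $f_{\theta,\delta}=1$ elsewhere. The three cases in the last proof give Condition 1 with constant 2. For $t\le1$ the area with $\ell<t$ is at most $\sqrt{\delta t}$. Hence $f_{\theta,\delta}\in\mathcal F(2,2)$.

Run the set-up with the same random numbers on $f\equiv1$ and on these countably many functions. Almost surely all resulting hats are valid. If the run on $f\equiv1$ evaluates no point of $(\theta,\theta+\delta)$, then its hat $h$ is also the hat returned for $f_{\theta,\delta}$. The supremum of these $f_{\theta,\delta}$ is infinite at every $x\in(0,1)$ that was not evaluated. So $h=\infty$ almost everywhere.

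(b) Divide $[0,1]$ into $1/\delta$ open intervals $J$ of length $\delta$. For small $\delta$, all the functions $f_J=1+(K-1)1_J$ lie in $\mathcal F(K,2)$. The probability that some output lies in $J$ is $nK\delta+O(\delta^2)$ for $f_J$, and at most $n\delta$ for $f\equiv1$. The two runs agree unless a point of $J$ is evaluated. For $f\equiv1$ this must therefore happen with probability at least $n(K-1)\delta-O(\delta^2)$. Sum over $J$ and let $\delta\to0$. □

Part (b) also shows that, without a bound on $K$, Condition 2 does not permit finite expected cost.

### 2.2 Bernoulli Factories

A Bernoulli factory turns flips of a coin with unknown success probability $p$ into a flip of another coin [Keane and O'Brien 1994]. We need one that is nearly free of waste when $p$ is small.

THEOREM 4 [HUBER 2017, THEOREM 1]. *Let $C>1$ and $0<M<1/2$ be given. There is an algorithm that, for every $p\in[0,M/C]$, produces a $Cp$-coin from independent $p$-coins. Its expected number of flips is at most*

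$$\frac{C}{(1-2M)(1+Cp)}+\frac{15.2\,C^2p}{1-2M+Cp}.$$

For $M\le1/50$ this bound is at most $C(1+22M)$.

Let $\mathcal P$ be a randomized procedure that returns either a point or FAIL. Its *output measure* $\nu$ gives the probability of returning a point in each set. The total mass $p$ of $\nu$ is the success probability, and we call a density of $\nu$ a *subdensity*.

Define AMPLIFY$(C,\mathcal P)$ as follows. Run the factory, using the successes of independent runs of $\mathcal P$ as coin flips. If it outputs 1, return the point of the first successful run. Otherwise return FAIL.

The factory outputs 0 when $p=0$, so almost surely it never outputs 1 after seeing only failures. Given the success indicators and the factory's own random numbers, the points of the successful runs have law $\nu/p$. Hence AMPLIFY has output measure $C\nu$, provided that $Cp\le M$.

## 3. THE LADDER METHOD

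### 3.1 The Main Idea

As in ITDR, we could generate a height $y$ first and then look for a point in the slice $S_y$. A blind search needs $1/|S_y|$ trials on average. Since $y$ has density $|S_y|/A$, the expected cost is infinite for every essentially unbounded density.

We therefore climb through the heights $y,2y,4y,\dots$, and use a point of each slice to find points of the next. The recursion rests on the identity

$$\frac{(f-y)_+}{y}=\frac{\min((f-y)_+,y)}{y}+2\cdot\frac{(f-2y)_+}{2y}. \tag{3}$$

The first term on the right is bounded and can be handled by rejection. The second is twice the same problem at the next height, and a Bernoulli factory supplies the factor 2.

Three difficulties remain. The factory needs a guaranteed bound on the mass above the current height, and Section 3.2 obtains it from two rejected points. The recursion branches, so Section 3.4 must show that the slices shrink fast enough for it to die out. Finally, the search within a slice can be long. We shorten it by Russian roulette and compensate in the next factory.

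### 3.2 Brackets and Shrinkage

A *$y$-bracket* is an interval $I=[a,b]\subset[0,1]$ with $f(a)\le y$ and $f(b)\le y$. It is also a bracket at every greater height.

LEMMA 5. *Under Condition 1, every $y$-bracket $I$ satisfies*

$$\int_{I\cap S_y}f\le K\,y\,|I\cap S_y|.$$

PROOF. Let $\eta>0$. Choose a compact set $E\subset I\setminus S_y$ that contains both endpoints of $I$ and satisfies $|I\setminus E|\le|I\cap S_y|+\eta$. The set $I\setminus E$ is a disjoint union of open intervals with endpoints in $E$. Summing Condition 1 over them gives $\int_{I\setminus E}f\le Ky\,(|I\cap S_y|+\eta)$. Let $\eta\to0$. □

Estimates of this kind underlie the reverse Hölder inequality for weights [Coifman and Fefferman 1974].

The *shrinkage procedure* of Neal [2003] starts from a $y$-bracket $I$ and a point $x\in I\cap S_y$. Each trial draws $U$ uniformly from the current interval. If $f(U)>y$, the procedure stops. Otherwise it cuts the interval at $U$ and keeps the part that contains $x$.

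Let $N$ be the number of trials, $I'$ the final interval and $U$ the final point. Then $I'$ is again a $y$-bracket. For fixed $x$, the point $U$ is uniform on $I'\cap S_y$ given $(I',N)$. We also need the symmetry on which Neal's sampler is based.

LEMMA 6. *Let $|I\cap S_y|>0$ and let $x$ be uniform on $I\cap S_y$. Then $N<\infty$ almost surely. Given $(I',N)$, the points $x$ and $U$ are independent and uniform on $I'\cap S_y$.*

PROOF. First run the procedure with $x$ uniform on all of $I$. Condition on reaching trial $i$, on the points rejected so far, and on the parts kept. By induction, $x$ and the trial point $U_i$ are then independent and uniform on the current interval. Consequently

$$P(N\ge i,\ x\in S_y)=P(N\ge i,\ U_i\in S_y)=P(N=i).$$

Summing over $i$ gives $E[N;\,x\in S_y]\le1$. Conditioning further on $x\in S_y$ and $U_i\in S_y$ proves the second claim. □

### 3.3 The Algorithm

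The algorithm has two parameters, a real $\varepsilon>0$ and an integer $R\ge1$, with $\varepsilon R\le1/3$. Put $B=50K/\varepsilon$. Every call of AMPLIFY$(C,\cdot)$ uses the bound $M=CK/B$.

**Algorithm 1** LADDER

*Setup:*

1. Set $m\leftarrow\max(f(0),f(1))$.

*Generator* (repeat the following *attempt* until it returns a point):

2. Generate $y_0$ uniformly on $(m,2m)$ and $X$ uniformly on $(0,1)$.
3. With probability $\min(f(X),y_0)/(By_0)$, return $X$.
4. If $f(X)>y_0$, return AMPLIFY$\big(1/(1-1/B),\ \text{CLIMB}([0,1],X,y_0)\big)$. Otherwise return FAIL.

*Procedure* CLIMB$(I,x,y)$:

5. Set $w\leftarrow1$.
6. Generate $U$ uniformly on $I$. If $f(U)>y$, go to Step 9.
7. Cut $I$ at $U$ and keep the part that contains $x$.
8. If $w<R$, return FAIL with probability $1/(w+1)$, and otherwise increase $w$ by 1. Go to Step 6.
9. With probability $w\min(f(U)-y,\,y)/(By)$, return $U$.
10. If $f(U)>2y$, return AMPLIFY$\big(2w/(1-w/B),\ \text{CLIMB}(I,U,2y)\big)$. Otherwise return FAIL.

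The second argument of AMPLIFY is a procedure. The factory runs it as often as it needs, with the same arguments and fresh random numbers.

Step 8 is the roulette. If shrinkage without roulette would take $N$ trials, then trial $i\le N$ is carried out with probability $1/\min(i,R)$. In particular, Step 9 is reached with probability $1/W$, where $W=\min(N,R)$, and then $w=W$.

We have $w/B\le1/150$, so the factor in Step 10 satisfies $C\le2.1\,w$. It follows that

$$M\le1/50\qquad\text{and}\qquad1+22M\le e^{\varepsilon w}. \tag{4}$$

The same holds in Step 4 with $w=1$.

### 3.4 Correctness

Assume Condition 1. A call of CLIMB at height $y_j=2^jy_0$ is said to have *depth* $j$. We first study the *$n$-truncated* algorithm, in which Step 10 always returns FAIL at depth $n$. Fix $y_0$ and put $f_n=\min(f,y_{n+1})$.

LEMMA 7. *In the $n$-truncated algorithm let $y=y_j$ with $j\le n$, and let $I$ be a $y$-bracket with $|I\cap S_y|>0$.*

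(i) *For almost every $x\in I\cap S_y$, the call CLIMB$(I,x,y)$ stops almost surely and succeeds with probability at most $K/B$.*

(ii) *If $x$ is uniform on $I\cap S_y$, the output has subdensity*

$$q_I=\frac{(f_n-y)_+\,1_I}{B\,y\,|I\cap S_y|}.$$

*Moreover, a truncated attempt has subdensity $f_n/(By_0)$.*

PROOF. We use downward induction on $j$. Condition on reaching Step 9 with bracket $I'$ and weight $w$. Then $U$ is uniform on $I'\cap S_y$, so Step 9 contributes the subdensity

$$\frac{w\min((f-y)_+,y)\,1_{I'}}{B\,y\,|I'\cap S_y|}.$$

For $j=n$ this equals $w\,q_{I'}$.

For $j<n$, Step 10 calls AMPLIFY with probability $(1-w/B)\,|I'\cap S_{2y}|/|I'\cap S_y|$. In that case $U$ is uniform on $I'\cap S_{2y}$. By (i) at depth $j+1$, the bound $M$ is valid for almost every $U$, and the factory stops. By (ii) at depth $j+1$, Step 10 contributes

$$\Big(1-\frac wB\Big)\frac{|I'\cap S_{2y}|}{|I'\cap S_y|}\cdot\frac{2w}{1-w/B}\cdot\frac{(f_n-2y)_+\,1_{I'}}{2By\,|I'\cap S_{2y}|}=\frac{w\,(f_n-2y)_+\,1_{I'}}{B\,y\,|I'\cap S_y|}.$$

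The right side is also correct if $|I'\cap S_{2y}|=0$. By (3), applied to $f_n$, the two contributions again add up to $w\,q_{I'}$.

The roulette cancels the factor $w$. So for almost every fixed $x$ the output has subdensity $E\,q_{I'}$, where $I'$ comes from shrinkage without roulette. By Lemma 5 each $q_{I'}$ has mass at most $K/B$. Together with the termination statement of Lemma 6, this proves (i).

If $x$ is uniform, Lemma 6 shows that $E\big[1_{I'\cap S_y}/|I'\cap S_y|\big]$ is the density of $x$, which is $1_{I\cap S_y}/|I\cap S_y|$. This proves (ii).

Finally, Step 3 contributes $\min(f,y_0)/(By_0)$. By (i) and (ii), Step 4 contributes $(f_n-y_0)_+/(By_0)$. □

Next we count the calls. The symmetry of Lemma 6 lets us replace the whole tree of calls by a single point that never moves.

For $x\in S_{y_j}$, perform shrinkage without roulette around this same $x$ at the heights $y_0,\dots,y_j$. Start with $I_0=[0,1]$, and start each later stage from the bracket left by the previous one. Let $I_i$ be the initial bracket and $N_i$ the number of trials at height $y_i$, and put $W_i=\min(N_i,R)$. Define a finite measure $\Lambda_j$ on pairs $(I,x)$ by

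$$\Lambda_j(\phi)=2^{j+1}\int_{S_{y_j}}E\big[e^{\varepsilon(W_0+\dots+W_{j-1})}\,\phi(I_j,x)\big]\,dx. \tag{5}$$

LEMMA 8. *Let $\phi\ge0$ be measurable and let $j\le n$. In one $n$-truncated attempt with given $y_0$, the expected sum of $\phi(I,x)$ over all calls CLIMB$(I,x,y_j)$ is at most $\Lambda_j(\phi)$.*

PROOF. We use induction on $j$, and prove at the same time that under $\Lambda_j$ the point $x$ is uniform on $I\cap S_{y_j}$ given $I$.

Given $X\in S_{y_0}$, Steps 3 and 4 make at most $1+22M\le2$ calls on average. This settles $j=0$.

Consider a call $(I,x)$ at depth $j<n$. It reaches Step 9 with probability $1/W$. If $f(U)>y_{j+1}$, it then starts the factory with probability $1-W/B$. By (4), the factory makes on average at most $2We^{\varepsilon W}/(1-W/B)$ calls, all with arguments $(I',U)$. So the expected sum of $\phi$ over these calls is at most

$$\psi(I,x)=2\,E\big[e^{\varepsilon W}\,1\{f(U)>y_{j+1}\}\,\phi(I',U)\big].$$

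Whether a call takes place, and with which arguments, is decided before it uses its own random numbers. Hence the expected total at depth $j+1$ is at most $\Lambda_j(\psi)$.

Under $\Lambda_j$ the point $x$ is uniform on $I\cap S_{y_j}$, so Lemma 6 allows us to replace $U$ by $x$ in $\Lambda_j(\psi)$. The result is $\Lambda_{j+1}(\phi)$. The weight $e^{\varepsilon W}$ depends only on $N$, so Lemma 6 also gives the uniformity at depth $j+1$. □

We now average over $y_0$. Since $y_j$ is uniform on $(2^jm,2^{j+1}m)$, every measurable $\chi\ge0$ satisfies

$$E\sum_{j\ge0}2^j\chi(y_j)=\frac1m\int_m^\infty\chi(y)\,dy. \tag{6}$$

LEMMA 9. *If $\sum_jE\Lambda_j(1)<\infty$, then LADDER stops almost surely and its output has density $f/A$. The expected number of attempts is $Bm/(A\log2)$.*

PROOF. With the same random numbers, an attempt agrees with its $n$-truncated version unless a call of depth $n$ occurs. By Lemma 8 this has probability at most $E\Lambda_n(1)$, which tends to 0. So the attempt stops almost surely. By Lemma 7 and monotone convergence, its subdensity is

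$$\lim_{n\to\infty}E\,\frac{f_n}{By_0}=\frac{\log2}{Bm}\,f .$$

Independent repetition until the first success gives the claims. □

In this situation, a bound on the expected cost of an attempt that holds for every truncation also holds without truncation, by Fatou's lemma. By Wald's identity, multiplying it by $Bm/(A\log2)$ bounds the expected cost per variate.

THEOREM 10. *Assume Condition 1 only, and choose $R=1$ and $\varepsilon=1/(3K)$. Then LADDER stops almost surely and is exact. On average it makes at most $220\,K^2m/A$ attempts and at most $870\,K^2$ calls of CLIMB.*

PROOF. Put $\gamma=1/(2K)$. All $W_i$ equal 1, and $e^{\varepsilon j}\le2^{\gamma j}\le(y_j/m)^\gamma$. By (5) and (6),

$$\sum_jE\Lambda_j(1)\le\frac2m\int_m^\infty(y/m)^\gamma\,|S_y|\,dy .$$

Let $H(y)=\int_y^\infty|S_s|\,ds=\int(f-y)_+$. Lemma 5 with $I=[0,1]$ gives $H(y)\le-Ky\,H'(y)$ for almost all $y\ge m$. Thus $y^{1/K}H(y)$ is nonincreasing there, and $H(y)\le A\,(y/m)^{-2\gamma}$. By Fubini's theorem,

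$$\int_m^\infty(y/m)^\gamma\,|S_y|\,dy=H(m)+\gamma\int_m^\infty(y/m)^\gamma H(y)\,\frac{dy}y\le2A .$$

So Lemma 9 applies, and an attempt makes at most $4A/m$ calls on average. Insert $B=150K^2$. □

This proof explains the size of $B$. An attempt loses the factor $e^{\varepsilon}$ to the factory at each height, while Lemma 5 guarantees only the decay $2^{-1/K}$.

### 3.5 Performance Bounds

Theorem 10 does not count the trials inside a call. For these we use Condition 2 and the roulette.

THEOREM 11. *Assume Conditions 1 and 2 with an integer $D\ge\log_2K$, and choose $R=D$ and $\varepsilon=1/(30D)$. Then LADDER stops almost surely and is exact. After the set-up, its expected number of evaluations is at most*

$$2200\,KD\,\Big(\frac mA+141+11\log D\Big).$$

PROOF. Given $N$, the expected number of trials that a call carries out is

$$\sum_{i=1}^N\frac1{\min(i,D)}\le1+\log D+\frac ND\le(13+\log D)\,e^{\varepsilon N},$$

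because $N/D=30\varepsilon N\le(30/e)\,e^{\varepsilon N}$. Put $T_j(x)=N_0+\dots+N_j$ in the notation of (5), and let

$$Z=E\sum_{j\ge0}2^j\int_{S_{y_j}}E\big[e^{\varepsilon T_j(x)}\mid y_0\big]\,dx .$$

By Lemma 8, a truncated attempt makes at most $1+2(13+\log D)Z$ evaluations on average. Also $\sum_jE\Lambda_j(1)\le2Z$.

To bound $Z$, fix $y_0$, $j$ and $x$ with $\ell=\ell(x,y_j)>0$. All brackets used up to height $y_j$ contain $x$ and have their endpoints outside $S_{y_j}$. Their lengths are therefore at least $\ell$.

Call a trial *central* if it falls in the middle half of the current bracket. Each trial is central with probability $1/2$, independently of the past. A rejected central trial multiplies the length of the bracket by at most $3/4$, and at most $j+1$ trials are accepted. So $T_j(x)$ is dominated by the waiting time for

$$k=j+2+\lfloor\log_{4/3}(1/\ell)\rfloor$$

heads of a fair coin. From $2^jm\ell\le y_j\ell\le A\le Km$ we get $j\le D+\log_2(1/\ell)$. Hence $k\le3D+5\log(1/\ell)$. Since $\varepsilon\le1/30$,

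$$E\big[e^{\varepsilon T_j(x)}\mid y_0\big]\le\Big(\frac{e^\varepsilon}{2-e^\varepsilon}\Big)^k\le e^{3\varepsilon k}\le1.35\,\ell^{-1/(2D)}.$$

Condition 2 gives

$$E\,\ell(X,Y)^{-1/(2D)}\le\int_0^\infty\min(1,4s^{-2})\,ds=4 .$$

With (6) we obtain $Z\le5.4\,A/m$. Now apply Lemma 9 with $B=1500KD$. □

Theorems 2 and 11 together answer the question of Section 1.

COROLLARY 1. *Given $K$, every mixture (2) of $K$-poles can be sampled exactly with $O(K^2\log K)$ expected evaluations. The bound does not depend on the number of poles, their weights, or their positions in $[1/4,3/4]$. For the pole regions of Lemma 1 it is $O\big((1+c)^{-2}\log\frac1{1+c}\big)$ as $c\to-1$.*

We now show that quadratic growth cannot be avoided on $\mathcal F(K,D)$. The proof hides the poles in a random Cantor set. The two halves of the domain get very different masses, although their local structure differs only by a fraction of order $1/K$. We then apply the usual two-point method [Tsybakov 2009, Chap. 2].

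THEOREM 12. *Let $n\ge22$ be an integer, $K\ge n+1$ and $D\ge n\log(2n^3)$. Suppose that, for every $f\in\mathcal F(K,D)$, a randomized adaptive algorithm returns a variate within total variation distance $1/12$ of $f/A$. Then for some $f$ in this class its expected number of evaluations is at least $\frac1{16}\lfloor n^2/1536\rfloor$.*

PROOF. *The densities.* The open halves of $[0,1]$ are the retained cells of generation 0. One has type $\lambda=1$ and the other has type $\lambda=9$. Divide each retained cell into $\rho=2n^3$ open intervals of equal length. Retain a uniformly random subset of $\rho p_\lambda$ of them, where $p_\lambda=(1-\lambda/n)/2$. These form the next generation and inherit the type. Different cells use independent subsets.

Let $f(x)=2^{J(x)}$, where $J(x)$ counts the generations $j\ge1$ in which $x$ lies in a retained cell. The mean of $f$ over a retained cell of generation $j$ is

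$$2^j\Big(1+\sum_{i\ge1}2^{i-1}p_\lambda^{\,i}\Big)=2^{j-1}\Big(\frac n\lambda+1\Big). \tag{7}$$

*Every realization lies in the class.* Clearly $m=1\le A$. Suppose $\max(f(a),f(b))=2^j<\infty$. Then each retained cell of generation $j+1$ is contained in $[a,b]$ or disjoint from it. By (7) the mean of $f$ on such a cell is at most $(n+1)2^j$, and outside these cells $f\le2^j$. This gives Condition 1.

For $2^{j-1}\le y<2^j$ with $j\ge1$, the points of $S_y$ have $\ell=\rho^{-j}/2$. Below height 1 we have $\ell=1$ almost everywhere. In a half of type $\lambda$, the area between the heights $2^{j-1}$ and $2^j$ is $(1-\lambda/n)^j/4$. So the area above $2^{j-1}$ is at most $e^{-(j-1)/n}A$. Given $t\le1$, take the smallest $j\ge1$ with $\rho^{-j}/2<t$. Then

$$P(\ell(X,Y)<t)\le e^{-(j-1)/n}\le e^{1/n}(2t)^{1/(n\log\rho)}\le4t^{1/D}.$$

*Sampling distinguishes the types.* By (7), the half of type 1 has probability at least $5/6$. The output therefore lies in this half with probability at least $3/4$. Let $P_L$ and $P_R$ describe the experiment with random $f$ when type 1 is on the left and on the right, respectively.

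*Evaluations carry little information.* We answer an evaluation at $x$ by descending through the cells that contain $x$. Whenever we meet a new cell we *reveal* whether it is retained. The descent ends at a discarded cell, or when $x$ is a division point.

If $t\le n^2$ siblings of a new cell have been revealed, and $r$ of them are retained, then the new cell is retained with conditional probability $(\rho p_\lambda-r)/(\rho-t)$. This differs from $p_\lambda$ by at most $t/(\rho-t)\le1/n$. Thus the conditional probabilities under $P_L$ and $P_R$ lie in $[1/4,3/4]$ and differ by at most $6/n$. Their Kullback–Leibler divergence is at most $(6/n)^2\cdot16/3=192/n^2$.

Put $\tau=\lfloor n^2/1536\rfloor$. Stop the experiment when the algorithm halts, or just before reveal number $\tau+1$. By the chain rule, the two laws of the algorithm's random numbers and the revealed bits have divergence at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$.

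Let $\mathcal E$ be the event that the algorithm halts within $\tau$ reveals and returns a point of the left half. Then $P_R(\mathcal E)\le1/4$, and so $P_L(\mathcal E)\le1/2$. Under $P_L$, more than $\tau$ reveals are therefore needed with probability at least $1/4$, and the stopped experiment has at least $\tau/4$ reveals on average. Each of them shows a discarded cell with conditional probability at least $1/4$. One evaluation reveals at most one discarded cell. So the expected number of evaluations under $P_L$ is at least $\tau/16$, and the same holds for some realization of $f$. □

Take $D=K$ in Theorem 11 and $n=\lfloor K/(3\log K)\rfloor$ in Theorem 12. This gives the following result.

COROLLARY 2. *For integers $K\to\infty$, the smallest worst-case expected number of evaluations on $\mathcal F(K,K)$ is $\Omega(K^2/\log^2K)$ and $O(K^2\log K)$. This holds both for exact sampling and for sampling with total variation error $1/12$.*

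The lower bound concerns the whole class. We do not claim it for the mixtures (2) alone.

## 4. EXTENSIONS AND IMPLEMENTATION

### 4.1 Multivariate Densities

Let $f\ge0$ be a Borel function on $[0,1)^d$ with $0<A<\infty$. We replace Condition 1 by the dyadic $A_1$ condition

$$\frac1{|Q|}\int_Qf\le K_1\,f(u)\qquad\text{for all half-open dyadic cubes }Q\text{ and all }u\in Q, \tag{8}$$

and put $K=2^dK_1$. In Condition 2, $\ell(x,y)$ now denotes the volume of the largest dyadic cube $Q$ with $x\in Q\subset S_y$.

Two steps of the algorithm change, besides the use of the unit cube in place of $[0,1]$. Step 1 sets $m=f(u_0)$ for a uniform random point $u_0$. Step 7 replaces the current cube by the dyadic child that contains $x$.

THEOREM 13. *With these changes, Theorems 10 and 11 hold under (8), with $m/A$ replaced by 1.*

PROOF. For $y\ge m$, call a dyadic cube a $y$-bracket if it is the unit cube or if its parent contains a point with $f\le y$. By (8), the mean of $f$ on a bracket $I$ is at most $Ky$.

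Take the maximal dyadic cubes in $I$, possibly $I$ itself, on which the mean exceeds $K_1y$. By (8) they lie in $S_y$. By maximality and the bound for $I$, their means are at most $Ky$. Outside them $f\le K_1y$ almost everywhere, by Lebesgue's differentiation theorem. This proves Lemma 5.

Lemmas 6 to 9 and Theorem 10 now follow without change. In the proof of Theorem 11, every rejected trial at least halves the volume of the bracket, and no trial is rejected in the cube that defines $\ell$. Thus $T_j(x)\le j+1+\log_2(1/\ell)\le k$, and the rest of that proof applies. Finally, the output is exact for every finite value of $m$, and $Em=A$. □

COROLLARY 3. *Let $0<\beta<d$, let $c_0\ge0$, and let $\mu$ be a σ-finite measure on $\mathbb R^d$. Suppose that*

$$f(x)=c_0+\int\|x-\theta\|^{-\beta}\,\mu(d\theta)$$

*has finite positive integral over the unit cube. Then its restriction to the cube can be sampled exactly, given only $d$, $\beta$ and evaluations of $f$. The expected number of evaluations is bounded by a constant that depends only on $d$ and $\beta$.*

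PROOF. All implied constants depend only on $d$ and $\beta$. Put $\kappa(x)=\|x-\theta\|^{-\beta}$, and let $u$ lie in a dyadic cube $Q$ of diameter $\delta$. If $\|u-\theta\|\ge2\delta$, then $\kappa\le2^\beta\kappa(u)$ on $Q$. Otherwise $Q$ lies within distance $3\delta$ of $\theta$, and the mean of $\kappa$ on $Q$ is $O(\delta^{-\beta})=O(\kappa(u))$. Integration with respect to $\mu$ gives (8).

For $\delta\le1$ put $\underline\kappa(x)=(\|x-\theta\|+\delta)^{-\beta}$. Where $\|x-\theta\|\ge\sqrt\delta$, we have $\kappa-\underline\kappa\le\beta\sqrt\delta\,\kappa$. The integral of $\kappa$ over the remaining ball is $O(\delta^{(d-\beta)/2})$. If that ball meets the unit cube, the integral of $\kappa$ over the cube is at least $(1+\sqrt d)^{-\beta}$. Hence $\underline f=c_0+\int\underline\kappa\,d\mu$ satisfies

$$\int(f-\underline f)=O(\delta^\eta)\,A,\qquad\eta=\tfrac12\min(1,d-\beta).$$

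If $y<\underline f(x)$, the dyadic cube of diameter $\delta$ around $x$ lies in $S_y$. Therefore $P(\ell(X,Y)<t)=O(t^{\eta/d})$ for all $t>0$. A probability does not decrease when it is raised to a power less than 1. Using the power $d/(\eta D)$ with a sufficiently large integer $D$ gives Condition 2, and Theorem 13 applies. □

For $d\ge3$, the Riesz decomposition theorem represents every positive superharmonic function on $\mathbb R^d$ in this form with $\beta=d-2$ [Armitage and Gardiner 2001, Chap. 4]. So the restrictions of all these functions to the unit cube can be sampled exactly, at an expected cost that depends only on $d$.

### 4.2 Densities with Tails

An attempt has subdensity $f\log2/(Bm)$. It therefore behaves like one trial of a rejection algorithm whose hat has the known area $Bm/\log2$, although no such hat exists. Suppose that $f$ continues outside $[0,1]$ and that valid hats are available there, for example from transformed density rejection. We can then choose between an attempt and the tail hats with probabilities proportional to these areas. Repeating until success gives an exact variate on the whole domain.

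### 4.3 Practical Limitations

The constants above are large, and we report no numerical experiments. When there is one pole and its position is known, ITDR remains the method to use. LADDER needs a valid bound $K$, and for Theorem 11 also a valid bound $D$. It does not estimate them. Our analysis also ignores rounding. Floating point numbers resolve a heavy pole away from the origin poorly, as Hörmann et al. [2007, Sect. 4.5] explain, so an implementation would need variable precision.

## 5. CONCLUSIONS

For densities that satisfy Condition 1, exact sampling does not require the location of any pole. Two rejected points bound the mass above the slice between them, and this bound can take the place of a hat function. For mixtures of inverse $T_c$-concave pole regions in the middle of the domain, and for Riesz potentials on a cube, the expected cost has a bound that is independent of the number and arrangement of the poles. On $\mathcal F(K,K)$ the optimal cost is quadratic in $K$ up to logarithmic factors. We leave open the exact logarithmic factor, and whether mixtures of $K$-poles alone admit a faster method.
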